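# The Price of Forgetting Who Answered: Tight Bounds for Posterior-Based Crowd Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowd-powered filtering strategy can remember every worker's answer, or it can keep only the posterior probability and the number of questions asked. Parameswaran et al. showed that the second choice loses nothing when workers come from infinite classes. For a finite pool of distinct workers they gave no guarantee. We determine the worst-case loss for finite pools up to absolute constants.

The setting is binary filtering by independent workers with known error rates, who arrive in random order. The selectivity is $s\le 1/2$ and the error threshold is $\tau\le s/2$. At equal error, with $\tau=s/2$ and a large enough budget, forgetting multiplies the expected cost by $\Theta\big(\sqrt{\log(1/s)/\log\log(1/s)}\big)$ in the worst case as $s\to0$. If the posterior-based strategy is allowed error $(1+\varepsilon)\tau$, the worst factor over all $s$, $\tau$ and budgets is $\Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ as $\varepsilon\to0$. Both statements are cases of one formula. The lower bound holds even for strategies that remember the whole sequence of exact posteriors. The upper bound is attained by two fixed thresholds.

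## 1. INTRODUCTION

In crowd-powered filtering, error-prone workers are asked, one after another, whether an item has some property. A strategy decides when to stop asking and whether to pass the item. Its goal is to meet an error threshold with as few questions as possible.

Parameswaran et al. [13] give two ways to represent such strategies when workers differ in ability. The *answer-record* representation stores who said what. It yields optimal strategies, but its size is exponential in the number of workers. The *posterior-based* representation stores only a pair $(p,c)$: the posterior probability that the item satisfies the filter, and the cost so far.

Their Theorem 4.5 shows that the two representations have the same optimal cost if every class of workers is infinite. They also point out that the argument fails for distinct workers, each of whom answers at most once. The value of another question then depends on who is left, which $(p,c)$ does not record. They use the representation in this setting as an approximation, without bounding the loss. Two questions remain:

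- *Can the equivalence be extended?* Perhaps a finer discretization, or a better algorithm on the same states, recovers the optimal cost up to a constant.
- *If not, how much is lost?* The number of forgotten bits grows with the pool, so the loss might grow with it too.

We answer both. Let $s\le1/2$ be the selectivity, $\tau\le s/2$ the error threshold, and $m$ the budget per item. Allow the posterior-based strategy error $(1+\varepsilon)\tau$, where $0\le\varepsilon\le1/2$. Define $\kappa$ to be the largest positive integer $k$ satisfying

$$
k\le m,\qquad k^2\log\frac{ks}{\tau}\le\log\frac1s,\qquad k\log\frac{ks}{\tau}\le\log\frac1\varepsilon, \tag{1}
$$

or $\kappa=1$ if there is none. The last condition is void when $\varepsilon=0$.

**Main Result:** *Over all pools of workers, the worst ratio of the optimal posterior-based cost to the optimal answer-record cost is $\Theta(\kappa)$.*

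Table 1 lists some consequences.

| Regime | Worst-case ratio |
|---|---|
| $\varepsilon=0$; worst $s,\tau$ | $\Theta(m)$ |
| $\varepsilon=0$, $\tau=s/2$, $s\to0$; worst $m$ | $\Theta\big(\sqrt{\log(1/s)/\log\log(1/s)}\big)$ |
| $\varepsilon\to0$; worst $s,\tau,m$ | $\Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ |
| $s$ or $\varepsilon$ bounded away from $0$, or $\tau\le s^2$ | $\Theta(1)$ |

*Table 1: The price of the posterior-based representation. All rows assume $s\le1/2$ and $\tau\le s/2$.*

Thus the equivalence in [13] does not extend to distinct workers with any constant factor. Yet for each selectivity the loss is bounded, whatever the size of the pool, the error rates and the budget, and with no increase in error.

**Contributions:** The paper is organized as follows.

- We construct pools on which answer records beat every posterior-based strategy by a factor $\Omega(\kappa)$ (Section 3).
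- We give a two-threshold strategy that is within $O(\kappa)$ of every strategy, on every pool (Section 4). The guarantee holds separately for items that do and do not satisfy the filter. It is an approximate Wald–Wolfowitz theorem for workers sampled without replacement.
- We bound the loss when error rates stay away from $0$ and $1$, and we analyze a rule that needs no precomputation (Section 5).
- We discuss related work (Section 6) and conclude (Section 7).

## 2. PRELIMINARIES

**Setting:** We use the model of [13, Section 3.1]. An item has a value $V\in\{0,1\}$ with $\Pr[V=1]=s$. A pool consists of $r$ workers. Worker $w$ has a known false positive rate $e_0(w)$ and a known false negative rate $e_1(w)$, both in $(0,1)$. Answers are independent given $V$, and workers arrive in a uniformly random order.

A strategy may toss coins. It asks $T\le m$ questions, where $1\le m\le r$, and returns Pass or Fail. Its cost is $C=\mathbb E\,T$, and its error $E$ is the probability of a wrong output.

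**Notation:** We write $P_v$ and $\mathbb E_v$ for probability and expectation given $V=v$. Logarithms are natural, $z_+=\max(z,0)$, and constants hidden by $O,\Omega,\Theta$ in our theorems are absolute.

We think of the first $m$ worker–answer pairs $Z_1,\dots,Z_m$ as drawn in advance. The *weight* of an answer is the logarithm of its likelihood ratio, that is, of its probability under $V=1$ divided by its probability under $V=0$. Let $S_j$ be the total weight of the first $j$ answers, and put

$$
x=\log\frac{1-s}{s},\qquad \lambda=\log\frac s\tau .
$$

The posterior $p_j$ after $j$ answers has log-odds $L_j=S_j-x$. If $h$ depends only on $Z_1,\dots,Z_j$ and the coins, then $\mathbb E_1h=\mathbb E_0[he^{S_j}]$.

**Representations:** An *answer-record* strategy decides, possibly at random, from the set of worker–answer pairs seen so far. A *posterior-based* strategy decides from $(p_j,j)$.

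Our lower bound covers a larger class. A *posterior-path* strategy may use the whole sequence $p_0,\dots,p_j$ and all of its past coins. This sequence determines the weight of every answer. Hence the class also includes the rounded strategies of [13, Section 4.2], for every discretization factor $\delta$.

**Problem:** For a given pool, let $\mathrm{REC}(\tau)$ and $\mathrm{POST}(\tau)$ be the infima of $C$ subject to $E\le\tau$ over answer-record and posterior-based strategies. (We take the error constraint to be non-strict.)

**Problem 1 (Price of Forgetting).** *Given $s\le1/2$, $0<\tau\le s/2$, $0\le\varepsilon\le1/2$ and $m$, determine*

$$
\Gamma(s,\tau,\varepsilon,m)=\sup\frac{\mathrm{POST}((1+\varepsilon)\tau)}{\mathrm{REC}(\tau)},
$$

*where the supremum is over all pools of $r\ge m$ workers for which error $\tau$ is achievable.*

The condition $s\le1/2$ only fixes the names of the two values. The condition $\tau\le s/2$ says that the crowd must at least halve the error of failing every item unseen.

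**Excess Error:** The least achievable error is $E_{\min}=\mathbb E\min(p_m,1-p_m)$. Let $\phi(z)=(1-e^{-z})_+$. Given all $m$ answers, returning Fail adds $(2p_m-1)_+=p_m\phi(L_m)$ to the least possible error. The case of Pass is symmetric. Hence every strategy satisfies

$$
E-E_{\min}=s\,\mathbb E_1\big[\mathbf 1_{\rm Fail}\,\phi(L_m)\big]+(1-s)\,\mathbb E_0\big[\mathbf 1_{\rm Pass}\,\phi(-L_m)\big]. \tag{2}
$$

Note that $\phi(z)\le\mathbf 1_{z>0}$, and that $\phi(z)\ge1/2$ for $z\ge1$.

**Tools:** We use two classical inequalities.

- *Maclaurin's inequality* [6]. Given positive numbers $a_1,\dots,a_r$, let $H(j)$ be the mean of their product over a uniformly random $j$-subset. Then $H(j)^{1/j}$ is nonincreasing in $j$.
- *Harris's inequality* [7]. Two increasing events in finitely many independent real random variables are nonnegatively correlated.

## 3. THE ADVANTAGE OF ANSWER RECORDS

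**Construction Intuition:** We use $k$ *strict* workers and $k$ *lenient* workers. A NO has the same weight from either kind, but a strict YES weighs far more than a lenient YES. The selectivity is so low that an item deserves to pass only if all strict workers say YES.

One strict NO therefore settles the item, because it uses up a worker whose YES was needed. A lenient NO settles nothing. The posterior moves by the same amount in both cases, so a strategy that sees only posteriors has to keep asking.

**Construction Details:** Suppose first that $\kappa\ge200$. Put $k=\lfloor\kappa/10\rfloor\ge20$ and $\ell=\lambda+\log k\ge\log40$. By (1),

$$
2k\le m,\qquad s\le e^{-100k^2\ell},\qquad \varepsilon\le e^{-10k\ell}.
$$

In particular $x\ge99k^2\ell$. For a number $\rho\in[e^{-\ell}/4,\,4e^{-\ell}]$ to be chosen below, define

$$
b=\log\frac1\rho,\qquad a=b+\frac{x+1}{k},\qquad \eta=\frac{1-\rho}{e^a-\rho},\qquad q=\rho(1-\eta).
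$$

The pool has $r=m$ workers:

| Kind | Number | $e_0$ | $e_1$ | Weight of YES | Weight of NO |
|---|---|---|---|---|---|
| strict | $k$ | $\eta$ | $q$ | $a$ | $-b$ |
| lenient | $k$ | $1/2$ | $\rho/2$ | $\log(2-\rho)$ | $-b$ |
| guessing | $m-2k$ | $1/2$ | $1/2$ | $0$ | $0$ |

We will use the estimates

$$
\rho\le\tfrac1{10},\qquad b+\log8\le\ell+\log32\le2\ell,\qquad a\ge99k\ell,\qquad \eta\le e^{-a}\le\tfrac1{8k}.
$$

**Lemma 3.1 (Cheap with Records).** *The number $\rho$ can be chosen so that $E_{\min}=\tau$. For this choice, $(1-q)^k\ge1/2$ and $\mathrm{REC}(\tau)\le2m/k$.*

*Proof.* If all strict workers say YES, then $L_m\ge-x+ka-kb=1$. If some strict worker says NO, then

$$
L_m\le-x+(k-1)a+k\log2=k(b+\log2)+1-a\le2k\ell+1-99k\ell<0 .
$$

Consider the answer-record strategy that returns Fail at the first strict NO, and Pass once all strict workers have said YES. It always agrees with the best decision on all $m$ answers, so its error is

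$$
E_{\min}=s\big(1-(1-q)^k\big)+(1-s)\eta^k .
$$

This is continuous in $\rho$, and $(1-s)\eta^k\le(1-s)e^{-ka}\le s\rho$. Recall that $e^{-\ell}=\tau/(sk)$. At the left endpoint of the range of $\rho$,

$$
E_{\min}\le s(k+1)\rho\le\tau/2 .
$$

At the right endpoint, $q\ge\rho/2$ and $\tau/s\le1/2$ give

$$
E_{\min}\ge s(1-e^{-2\tau/s})\ge\tau .
$$

Some intermediate $\rho$ therefore gives $E_{\min}=\tau$. Then $(1-q)^k\ge1-\tau/s\ge1/2$.

The first strict worker arrives at expected position $(m+1)/(k+1)\le m/k$. The strategy stops there unless that worker says YES, which has probability at most $s+\eta\le1/k$. Its cost is thus at most $2m/k$. □

**Lemma 3.2 (Expensive without Records).** *On this pool, every posterior-path strategy with error at most $(1+\varepsilon)\tau$ has cost at least $m/64$.*

*Proof.* Call the strict and lenient workers *informative*. Let $\omega$ consist of the strategy's coins and the set of $2k$ positions at which informative workers arrive. Then $\omega$ is independent of the triple formed by $V$, the relative order of the informative workers, and their answers.

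Let $W$ be the sequence of weights of the first $k$ informative answers. Until the strategy receives informative answer number $k+1$, its behavior is determined by $\omega$ and $W$.

Let $\mathcal W=\{-b,\log(2-\rho)\}^k$. Call $\omega$ *risky* if, for some value of $W$ in $\mathcal W$, the strategy returns Fail after at most $k$ informative answers.

Fix a risky $\omega$ and such a value of $W$. Consider the event that the lenient workers precede all strict workers, that they produce this value, and that all strict workers say YES. Its probability under $P_1$, given $\omega$, is at least

$$
\binom{2k}{k}^{-1}\Big(\frac\rho2\Big)^k(1-q)^k\ \ge\ \frac12\Big(\frac\rho8\Big)^k\ \ge\ \frac12e^{-2k\ell}.
$$

On this event the strategy returns Fail although $L_m\ge1$. By (2),

$$
s\Pr[\omega\text{ is risky}]\cdot\tfrac14e^{-2k\ell}\ \le\ \varepsilon\tau\ \le\ se^{-10k\ell}.
$$

Hence $\omega$ is risky with probability at most $1/4$.

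Now consider $P_0$. The strategy returns Pass with probability at most $(1+\varepsilon)\tau/(1-s)\le1/8$. Some strict worker says YES with probability at most $k\eta\le1/8$. So with probability at least $1/2$, the strategy returns Fail, $W\in\mathcal W$, and $\omega$ is not risky. In that case it has received more than $k$ informative answers.

The first $\lfloor m/8\rfloor$ positions contain at most $k/4$ informative workers in expectation. They therefore contain more than $k$ with probability at most $1/4$. It follows that $P_0[T>m/8]\ge1/4$, and $C\ge(1-s)m/32\ge m/64$. □

The two lemmas give a ratio of at least $k/128$.

If $\kappa<200$, take $m$ identical workers with $e_0=e_1=\tau$, so that $\mathrm{REC}(\tau)\le1$. Deciding without a question has error at least $s$. A strategy with error at most $(1+\varepsilon)\tau\le3s/4$ must therefore ask with probability at least $1/4$, and the ratio is at least $1/4$. We have proved:

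**Theorem 3.3 (Lower Bound).** *For all parameters in Problem 1, there is a pool on which every posterior-path strategy with error at most $(1+\varepsilon)\tau$ has cost $\Omega(\kappa)\cdot\mathrm{REC}(\tau)$.*

**Discussion:** The construction uses an exact tie between two weights. Any lower bound against exact posteriors needs ties: if distinct records of the same size always have distinct posteriors, then $(p,c)$ is just an encoding of the record.

## 4. A MATCHING POSTERIOR-BASED STRATEGY

We now show that no pool is worse than those of Section 3 by more than a constant factor. Fix a pool with $E_{\min}\le\tau$.

So that we can exchange the two values of $V$ at the end, we temporarily allow any $s\in(0,1)$ and assume $\tau\le\frac12\min(s,1-s)$. Then $\tau\le s(1-s)$, so

$$
\lambda\ge\log2,\qquad e^{-x}\le se^{\lambda},\qquad x+\lambda\ge x_+ . \tag{3}
$$

### 4.1 The Strategy

**Solution Intuition:** The strategy does not know who is left, so it assumes that everyone is. A *fresh panel* is a uniformly random set of $m$ workers from the entire pool, all giving new, independent answers. The strategy stops when even a fresh panel would be of little use. The panel is only a device for setting thresholds, and no worker is actually asked twice.

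**Solution Details:** Let $p$ have log-odds $z$, and let $E_{\min}(p)$ be the least error achievable from a fresh panel when the prior is $p$. Define

$$
D(z)=\min(p,1-p)-E_{\min}(p),\qquad \Delta=(1+\varepsilon)\tau-E_{\min}\ge0 .
$$

The strategy $\mathcal T$ stops at the first $j$ with $D(L_j)\le\Delta$ or $j=m$, and returns the more probable value. We write $\sigma$ for the number of questions it asks.

Apply (2), with prior $p$, to the strategy that always returns Fail. This gives

$$
D(z)=p\,\mathbb E_1\phi(z+S_m)\qquad(z\le0). \tag{4}
$$

So $D$ is nondecreasing for $z\le0$. By symmetry it is nonincreasing for $z\ge0$. Thus, within its budget, $\mathcal T$ continues exactly while the posterior lies between two fixed thresholds.

**Lemma 4.1 (Error).** *The error of $\mathcal T$ is at most $(1+\varepsilon)\tau$.*

*Proof.* Fix a history $Z_1,\dots,Z_j$. A fresh panel contains at least $m-j$ workers who do not occur in this history. Choose $m-j$ of them at random. By symmetry they form a uniformly random subset of the unasked workers, so a fresh panel can simulate the rest of the actual process. Hence

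$$
E_{\min}(p_j)\le\mathbb E\big[\min(p_m,1-p_m)\mid Z_1,\dots,Z_j\big].
$$

Whenever $\mathcal T$ stops, its conditional error therefore exceeds the right-hand side by at most $\Delta$. Averaging gives $E\le E_{\min}+\Delta$. □

To bound the cost under $P_0$, we need to know how far $S_j$ must fall before $\mathcal T$ stops. Call a depth $y\ge\lambda$ *safe* if

$$
s\,e^{\lambda-y}\,P_1[S_m>x+y]\le\Delta . \tag{5}
$$

For a safe $y$, (3) and (4) give $-x-y\le0$ and

$$
D(-x-y)\le e^{-x-y}P_1[S_m>x+y]\le\Delta .
$$

So $\mathcal T$ stops no later than the first time that $S_j\le-y$.

### 4.2 What a Cheap Competitor Reveals

Fix any strategy $\mathcal F$ with error at most $\tau$. It may use its entire history. Let $T$ be the number of questions it asks, and put $\alpha=P_0[\text{Pass}]$ and $\beta=P_1[\text{Fail}]$. The error constraint gives

$$
\alpha+\beta\le1/2,\qquad \beta\le e^{-\lambda}.
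$$

Decisions made without a question do not depend on $V$. Hence $P_0[T\ge1]\ge1-\alpha-\beta\ge1/2$. Put

$$
n=\lfloor8\,\mathbb E_0T\rfloor\ge4,\qquad t=n/m .
$$

Our goal is to prove $\mathbb E_0\sigma=O(\kappa n)$. If $t>1/2000$, then $\sigma\le m=O(n)$ and there is nothing to prove. **For the rest of the argument, assume $t\le1/2000$.**

Let $-d$ be the least number with $P_0[S_n\le-d]\ge1/8$. Then also $P_0[S_n<-d]\le1/8$. Define the event

$$
G=\{T\le n,\ \mathcal F\text{ returns Fail},\ S_n\ge-d\}.
$$

It depends only on $Z_1,\dots,Z_n$ and the coins of $\mathcal F$.

Markov's inequality gives $P_0[T>n]\le1/8$. Therefore

$$
P_0(G)\ge\tfrac34-\alpha\ge\tfrac14+\beta,\qquad \beta\ge P_1(G)\ge e^{-d}P_0(G). \tag{6}
$$

It follows that $e^d\ge1+1/(4\beta)\ge\beta^{-1/2}$, and so

$$
d\ge\lambda/2>1/3 . \tag{7}
$$

Finally, let $f=\phi(L_m)$. Applying (2) to $\mathcal F$, and then to the strategy that always returns Fail, gives

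$$
\Delta\ge\varepsilon\tau+s\,\mathbb E_1[\mathbf 1_Gf],\qquad \mathbb E_1f=\frac{s-E_{\min}}{s}\ge\frac12 . \tag{8}
$$

The next lemma shows that $S_j$ keeps falling by about $d$ every $n$ questions, even as the pool is used up.

**Lemma 4.2 (Descent).** *If $y$ is safe, then $\mathbb E_0\sigma=O\big(n(1+y/d)\big)$.*

*Proof.* Let $\theta=1/(6d)\le1/2$ and $H(j)=\mathbb E_0e^{\theta S_j}$. Since $\mathbb E_0e^{S_n}=1$, Jensen's inequality gives $\mathbb E_0e^{2\theta S_n}\le1$. Thus

$$
2\big(1-H(n)\big)\ge\mathbb E_0\big(1-e^{\theta S_n}\big)^2\ge\tfrac18\big(1-e^{-1/6}\big)^2\ge\tfrac1{392},
$$

and $H(n)\le e^{-1/784}$.

Answers are independent under $P_0$. So $H(j)$ is the mean, over a random $j$-subset of workers, of a product with one positive factor per worker. Maclaurin's inequality gives $H(j)\le e^{-j/(784n)}$ for $n\le j\le m$. For these $j$,

$$
P_0[\sigma>j]\le P_0[S_j>-y]\le e^{\theta y-j/(784n)} .
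$$

Bound the terms with $j<n+\lceil784n\theta y\rceil$ by $1$, and sum the remaining geometric series. We obtain

$$
\mathbb E_0\sigma\le n+\lceil784n\theta y\rceil+784n+1 .\qquad\square
$$

### 4.3 Three Safe Depths

We find three safe depths. They account for the dependence on $\varepsilon$, the factor $\log k$ and the square in (1), in that order.

**Using the Slack:** By (8), $\Delta\ge\varepsilon\tau=s\varepsilon e^{-\lambda}$. So for $\varepsilon>0$ the depth

$$
y_1=2\lambda+\log(1/\varepsilon)
$$

is safe.

**Early Answers Have Little Influence:** Suppose $\mathcal F$ often fails good items after seeing only a small fraction of the answers. We show that the remaining answers would often have reversed this decision. The competitor then has substantial excess error, which $\mathcal T$ is free to spend.

**Lemma 4.3 (Influence).** *Let $f_j=\mathbb E_1[f\mid Z_1,\dots,Z_j]$. Under $P_1$, $\operatorname{Var}f_n\le t\operatorname{Var}f$.*

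*Proof.* Let $v_j=\mathbb E_1(f_j-f_{j-1})^2$. Since $\operatorname{Var}f_j=v_1+\dots+v_j$, it suffices to show $v_{j+1}\le v_{j+2}$ for $0\le j\le m-2$.

Condition throughout on $Z_1,\dots,Z_j$. Write $f_{j+1}-f_j=h(Z_{j+1})$, and let $v=\mathbb E_1h(Z_{j+1})^2$. The remaining pairs are exchangeable, and $f$ is symmetric in them. So we also have $\mathbb E_1[f-f_j\mid Z_{j+2}]=h(Z_{j+2})$.

For each of the $N=r-j$ unasked workers $w$, let $\mu_w$ be the mean of $h$ over that worker's answer. Then $\sum_w\mu_w=0$, so

$$
\mathbb E_1[h(Z_{j+1})h(Z_{j+2})]=\frac{\sum_{w\ne w'}\mu_w\mu_{w'}}{N(N-1)}=-\frac{\sum_w\mu_w^2}{N(N-1)}\le0 .
$$

Thus $J=h(Z_{j+1})+h(Z_{j+2})$ satisfies

$$
\mathbb E_1J^2\le2v,\qquad \mathbb E_1[(f_{j+2}-f_j)J]=2v .
$$

Expanding $\mathbb E_1(f_{j+2}-f_j-J)^2\ge0$ gives $\mathbb E_1(f_{j+2}-f_j)^2\ge2v$. Averaging over the history, we get $v_{j+1}+v_{j+2}\ge2v_{j+1}$. □

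**Lemma 4.4 (Second Depth).** *If $d\le\frac12\log(1/t)$, then $y_2=\lambda+d+3$ is safe.*

*Proof.* By (6), $P_1(G)\ge e^{-d}/4\ge\sqrt t/4\ge4t$. Also $\operatorname{Var}f\le1/4$, because $0\le f\le1$. By (8), Lemma 4.3 and the Cauchy–Schwarz inequality,

$$
\mathbb E_1[\mathbf 1_Gf]=\mathbb E_1[\mathbf 1_Gf_n]\ge\frac{P_1(G)}2-\frac{\sqrt{tP_1(G)}}2\ge\frac{P_1(G)}4\ge\frac{e^{-d}}{16}.
$$

Hence $\Delta\ge se^{-d}/16\ge se^{\lambda-y_2}$, which implies (5). □

**A Depleted Pool Is Almost Fresh:** When $G$ occurs, the competitor has used at most a fraction $t$ of its panel. We show that removing such a fraction loses only about a fraction $t$ of the total weight. We need this conditionally on the total weight being large, an event that may be arbitrarily rare.

**Lemma 4.5 (Removal).** *Fix a set $M$ of $m$ workers. Draw their answers under $P_1$, with weights $Y_w$ and total weight $S$. Independently, choose a uniformly random $n$-subset $R\subseteq M$, and let $S_R$ be its total weight. Then for every real $z$,*

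$$
\Pr\big[S>z,\ \ S-S_R\le(1-241t)z-9\big]\le\tfrac18\Pr[S>z].
$$

*Proof.* Define

$$
u(y)=2\log\cosh(y/2),\qquad \psi(y)=y-u(y)=-2\log\frac{1+e^{-y}}2,\qquad U=\sum_{w\in M}u(Y_w).
$$

The function $\psi$ is increasing. Since $\mathbb E_1e^{-Y_w}=1$, we have $\mathbb E_1e^{-\psi(Y_w)/2}=1$. By Markov's inequality, the event

$$
\Big\{\sum_w\psi(Y_w)>-6\Big\}=\{U<S+6\}
$$

has probability at least $1-e^{-3}\ge15/16$. This event and $\{S>z\}$ are both increasing in the independent variables $Y_w$. Harris's inequality gives

$$
\Pr[S>z,\ U<S+6]\ge\tfrac{15}{16}\Pr[S>z]. \tag{9}
$$

Now fix the answers. We have $u(0)=u'(0)=0$, and $u''\ge1/3$ on $[-1,1]$. With convexity, this gives $u(y)\ge\frac16\min(y^2,|y|)$ for all $y$.

Split the sum $S_R-tS=\sum_w(\mathbf 1_{w\in R}-t)Y_w$ according to whether $|Y_w|>1$.

- The large terms contribute at most $2t\cdot6U$ in expected absolute value.
- The small terms have total mean zero. Their total variance is at most that for sampling with replacement, which is at most $t\cdot6U$.

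Hence

$$
\mathbb E_R|S_R-tS|\le12tU+\sqrt{6tU}\le15tU+\tfrac12 .
$$

By Markov's inequality, $S_R\le tS+240tU+8$ with probability at least $15/16$.

If also $U<S+6$ and $S>z$, then $S_R<241tS+9$, and so $S-S_R>(1-241t)z-9$. By (9), all of these hold together with probability at least $(15/16)^2\Pr[S>z]\ge\frac78\Pr[S>z]$. □

**Lemma 4.6 (Third Depth).** *The depth $y_3=\lambda+300tx_++2d+20$ is safe.*

*Proof.* Let $z=x+y_3$ and $\pi=P_1[S_m>z]$. By (3), $z\ge(1+300t)x_++2(d+10)$. Since $t\le1/2000$, we have $(1-241t)(1+300t)\ge1$ and $2(1-241t)\ge1$. So

$$
(1-241t)z-9\ge x+d+1 . \tag{10}
$$

Let $Q$ be the law under which workers arrive in random order, the first $n$ answer as if $V=0$, and the next $m-n$ answer as if $V=1$. Put $S'=S_m-S_n$. If $G$ occurs and $S'\ge x+d+1$, then $L_m\ge1$. Changing measure on the first $n$ answers gives

$$
\mathbb E_1[\mathbf 1_Gf]=\mathbb E_Q[\mathbf 1_Ge^{S_n}f]\ge\tfrac12e^{-d}\,Q[G,\ S'\ge x+d+1]. \tag{11}
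$$

We generate $Q$ as follows.

1. Draw the first $n$ workers in order, their answers under $V=0$, and the coins of $\mathcal F$. Call this set of workers $B$.
2. Independently, draw a fresh panel $M$ with answers under $V=1$. Let $S$ be its total weight.
3. Choose a uniformly random $(m-n)$-subset $M'$ of $M\setminus B$. Let these workers arrive next, in random order, with their answers from step 2.

Step 3 is possible because $|M\setminus B|\ge m-n$. Given the outcome of step 1, the law of $M'$ is invariant under permutations of the workers outside $B$. So $M'$ is a uniform subset of those workers, and the procedure does generate $Q$.

Given instead the outcome of step 2, the law of $M'$ is invariant under permutations of $M$. So $R=M\setminus M'$ is a uniform $n$-subset of $M$, independent of the answers in $M$, and $S'=S-S_R$. Apply Lemma 4.5 for each $M$, average, and use (10):

$$
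\Pr[S>z,\ S'<x+d+1]\le\pi/8 .
$$

The event $G$ depends only on step 1, and $\{S>z\}$ only on step 2. By (6),

$$
\Pr[G,\ S>z]=P_0(G)\,\pi\ge\pi/4 .
$$

Subtracting gives $Q[G,\ S'\ge x+d+1]\ge\pi/8$. Now (8) and (11) yield

$$
\Delta\ge se^{-d}\pi/16\ge se^{\lambda-y_3}\pi,
$$

which is (5). □

### 4.4 The Price of Forgetting

We now combine the three depths. If $d\le\frac12\log(1/t)$, then Lemmas 4.2 and 4.4 with (7) give $\mathbb E_0\sigma=O(n)$.

Otherwise, (7) gives

$$
\lambda+\log(1/t)\le4d . \tag{12}
$$

Use the budget $\sigma\le m=n/t$, and apply Lemma 4.2 to $y_1$ and $y_3$. This shows

$$
\mathbb E_0\sigma=O\big(n(1+g)\big),\qquad g=\min\Big\{\frac1t,\ \frac{\log(1/\varepsilon)}d,\ \frac{t\log(1/s)}d\Big\}.
$$

Let $k=\lfloor g/4\rfloor$. If $k\ge1$, then $k\le1/t\le m$, and (12) gives

$$
k(\lambda+\log k)\le gd\le\log\frac1\varepsilon,\qquad k^2(\lambda+\log k)\le\frac{gd}t\le\log\frac1s .
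$$

These are the conditions in (1). Hence $k\le\kappa$ in every case, and $g<4(\kappa+1)\le8\kappa$. We have shown that $\mathbb E_0\sigma=O(\kappa)\,\mathbb E_0T$.

Finally, let $s\le1/2$ and exchange the two values of $V$. The stopping time $\sigma$ is unchanged, and the selectivity becomes $1-s\ge1/2$. For that selectivity the second condition in (1) fails for every $k\ge2$, so the corresponding $\kappa$ is $1$. Together with Lemma 4.1, this proves:

**Theorem 4.7 (Upper Bound).** *Take any parameters in Problem 1 and any pool with $E_{\min}\le\tau$. The two-threshold strategy $\mathcal T$ has error at most $(1+\varepsilon)\tau$. For every strategy that has error at most $\tau$ and asks $T\le m$ questions,*

$$
\mathbb E_0\sigma=O(\kappa)\,\mathbb E_0T\qquad\text{and}\qquad\mathbb E_1\sigma=O(1)\,\mathbb E_1T .
$$

Averaging over $V$ and applying Theorem 3.3 solves Problem 1:

**Theorem 4.8 (Price of Forgetting).** *For all $s\le1/2$, $0<\tau\le s/2$, $0\le\varepsilon\le1/2$ and $m\ge1$,*

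$$
\Gamma(s,\tau,\varepsilon,m)=\Theta(\kappa).
$$

**Discussion:** The upper bound uses two fixed thresholds, while the lower bound allows any use of the posterior path. Randomization, time-dependent thresholds and memory of past posteriors therefore improve the worst-case guarantee by at most a constant factor. Theorem 4.7 also locates the loss: beyond a constant factor, it arises only on items with the more common value.

## 5. OTHER ASPECTS

### 5.1 Workers Who Are Never Almost Certain

The strict workers of Section 3 have tiny false positive rates. We show that a large gap requires extreme rates of some kind. Suppose that all error rates lie in $[\gamma,1-\gamma]$, where $0<\gamma\le1/2$. Then every weight is at most $A=\log(1/\gamma)$.

Keep the notation of Section 4.2. As before, only the case $t\le1/2000$ needs an argument. Let $Y_w$ be the weight of worker $w$'s answer. Put $h_w=1-\mathbb E_0e^{Y_w/2}$, and let $\bar h$ be its average over the pool. By the definition of $d$ and Maclaurin's inequality,

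$$
\tfrac78e^{-d/2}\le\mathbb E_0e^{S_n/2}\le(1-\bar h)^n .
$$

With (7), this gives $n\bar h\le d$.

Next we use the standard comparison of Kullback–Leibler divergence with Hellinger distance [2]. The function $(y-1+e^{-y})/(1-e^{-y/2})^2$ extends continuously to $y=0$. It tends to $1$ as $y\to-\infty$ and is asymptotic to $y$ as $y\to\infty$. It is therefore $O(A)$ for $y\le A$, and

$$
\mathbb E_1Y_w=\mathbb E_1[Y_w-1+e^{-Y_w}]\le O(A)\,\mathbb E_1(1-e^{-Y_w/2})^2=O(A)\,h_w .
$$

Hence $t\,\mathbb E_1S_m=\mathbb E_1S_n=O(Ad)$.

By (8), $P_1[S_m>x]\ge1/2$. Also $\mathbb E_1(-S_m)_+\le\mathbb E_1e^{-S_m}=1$. So $\mathbb E_1S_m\ge x_+/2-1$, and it follows that $tx_+=O(Ad)$. Thus $y_3=O(Ad)$, and Lemmas 4.2 and 4.6 give $\mathbb E_0\sigma=O(An)$. The cost under $P_1$ is covered by Theorem 4.7. We obtain:

**Theorem 5.1 (Bounded Error Rates).** *In the setting of Theorem 4.7, suppose all error rates lie in $[\gamma,1-\gamma]$. Then $\mathcal T$ has cost $O(\log(1/\gamma))\cdot\mathrm{REC}(\tau)$, even for $\varepsilon=0$.*

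### 5.2 A Rule without Precomputation

The thresholds of $\mathcal T$ depend on the distribution of $S_m$, and we do not claim that they can be computed exactly in polynomial time. When $\varepsilon>0$, a simpler rule is available:

> Ask until $\min(p_j,1-p_j)\le\varepsilon\tau$ or $j=m$. Then return the more probable value.

Early stops contribute at most $\varepsilon\tau$ to its error, and stops at $m$ contribute at most $E_{\min}$.

If $S_j\le-y_1$, then (3) gives $p_j\le e^{-x-y_1}\le\varepsilon\tau$, so the rule stops. This is the only property of a safe depth used in Lemma 4.2. Applying that lemma under each value of $V$, we get:

**Theorem 5.2 (Explicit Rule).** *In the setting of Theorem 4.7 with $\varepsilon>0$, the rule above has error at most $(1+\varepsilon)\tau$ and cost $O(\log(1/\varepsilon))\cdot\mathrm{REC}(\tau)$.*

By Theorem 3.3, no guarantee for posterior-path strategies that depends only on $\varepsilon$ can improve on this by more than a factor of order $\log\log(1/\varepsilon)$, as $\varepsilon\to0$.

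## 6. RELATED WORK

**Crowd Filtering:** CrowdScreen [14] optimizes filtering strategies for identical workers. Groz et al. [5] develop more scalable algorithms in that framework, drawing on sequential testing. The closest work to ours is [13], which supplies the model, both representations, and the observation that $(p,c)$ loses information for distinct workers.

Li et al. [11] show that the log-likelihood ratio and the sample size suffice for optimal stopping and worker selection. In their model the set of available workers does not shrink. We know of no published bound on the ratio in Problem 1.

**Sequential Testing:** Two-threshold rules are due to Wald [15]. For independent, identically distributed observations without a deadline, Wald and Wolfowitz [16] proved that they minimize the expected sample size under both hypotheses. Arrow, Blackwell and Girshick [1] treat the Bayesian problem, including deadlines. For independent observations from a known sequence of distributions, time-varying thresholds are optimal [12]. In that setting the time determines who has answered, whereas in ours it does not.

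Lai [10] proves asymptotic optimality for dependent observations whose normalized log-likelihood ratio converges. Our bounds hold for every finite pool and need no such condition. Lai [9] studies sequential sampling without replacement when the hypotheses concern the composition of a finite population. Here the composition of the pool is known, and what is sampled is the experiment.

**Techniques:** The simulation in Lemma 4.1 is a comparison of experiments in Blackwell's sense [3]. The analogue of Lemma 4.3 for independent, identically distributed summands is due to Dembo, Kagan and Shepp [4]. Our proof of that lemma follows the local-to-global variance argument used for random walks on set systems [8]. We claim no novelty for these tools. Our contributions are the construction in Section 3, the comparison of fresh and depleted pools in Lemmas 4.5 and 4.6, and the resulting formula (1).

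## 7. CONCLUSIONS

We determined, up to absolute constants, the worst-case cost of replacing answer records by posteriors in binary filtering with distinct workers, for $s\le1/2$ and $\tau\le s/2$. The cost ratio can be linear in the budget, so the optimality theorem for infinite worker classes has no constant-factor extension to finite pools. A large ratio, however, requires three things at once: very rare positive items, almost no slack in the error, and error rates very close to $0$ or $1$. If any one is absent, two fixed thresholds are within a constant factor of optimal.

We have not optimized the constants, which are large. Our results do not cover error thresholds between $s/2$ and $s$, more than two scores, latent difficulty, or strategies that choose their workers.
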